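\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\test}{\mathrm{test}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\erf}{erf}

\title{In-context classification after next-label pretraining:\\
Hindsight and worse-than-chance prediction in linear attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

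\begin{abstract}
Exact theories of in-context learning usually score one label per prompt, whereas sequence models are trained to predict successive labels that then join the context. We solve the second problem for reduced linear attention with isotropic Gaussian covariates, logistic teachers and a positive ridge penalty. When the number of prompts $n$ and their length $\ell$ are both proportional to the dimension $d$, we prove an exact limit for the law of the test logit. Its alignment with the teacher is a signal term minus a strictly positive \emph{hindsight} term, caused by the reuse of targets as inputs. For sufficiently weak teachers hindsight dominates, and the trained model classifies new tasks worse than chance. For attention that averages its prefix and is scored after a fixed initial fraction of each prompt, we obtain closed forms in a subsequent limit of long prompts and vanishing ridge. There, every positive teacher strength has an explicit threshold $\kappa_*\in(0,1)$: prediction is worse than chance for $n/d<\kappa_*$, although the number of labels per parameter diverges. For $n/d>1$ the Bayes logit is recovered on long test contexts.
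\end{abstract}

\section{Introduction}

Linear attention is simple enough that one can calculate what it learns from a finite set of prompts. Starting from the reduced parameterisation of \citet{zhang}, \citet{lu} found exact high-dimensional learning curves for in-context regression, including a transition in the number of pretraining tasks. Later work treats nonlinear teachers \citep{letey,gu} and training dynamics \citep{baihuang}.

\citet{source} carry this programme to classification. By a heuristic cavity argument, they describe the test logit through two order parameters: the alignment $a_1$ of the attention matrix with the identity, and its squared norm $a_2$. The resulting theory resembles that of high-dimensional logistic regression \citep{sur}, with one independent observation per prompt and $n\propto d^2$ prompts.

Each of those prompts holds order $d$ labels, of which only one enters the loss. Transformers are usually trained on successive prefixes of a prompt \citep{garg}. What does the same model learn when it is trained in this way? Counting labels suggests that $n\propto d$ prompts should now play the role of $n\propto d^2$. However, every target becomes an input to later predictions, so the observations are no longer independent. We know of no previous exact asymptotics for the test error under this objective.

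Here we determine these asymptotics rigorously, for the data model and reduced architecture of \citet{source}, with $n,\ell\propto d$ and any positive ridge. Our findings are as follows.
\begin{itemize}
\item The order parameters converge to the solution of explicit self-consistency equations, indexed by position in the prompt. They determine the test logit and the classification error (Results~\ref{res:order} and~\ref{res:test}).
\item The alignment $a_1$ contains a strictly negative term with no counterpart in the one-target theory. At any fixed sample ratios and ridge, it makes the model worse than chance if the teacher is weak enough. Longer test contexts then \emph{increase} the classification error (Result~\ref{res:sign}).
\item The reversal also occurs for strong teachers. For prefix-averaged attention, scored after an initial fraction of the prompt, we solve the equations in the limit of long prompts and vanishing ridge. The model is worse than chance below an explicit value of $n/d$ and better than chance above it (Result~\ref{res:long}, which excludes the single value $n/d=1$).
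\end{itemize}

The mechanism has classical relatives. Least squares is biased in autoregressions \citep{hurwicz}, and the bias survives averaging over many short series if each has its own fitted intercept \citep{nickell}. Related effects appear in the statistics of streaks \citep{miller} and in high-dimensional cointegration tests \citep{onatski}. In our setting the attention matrix supplies the analogue of Nickell's intercepts, by fitting the individual pretraining tasks. Our proof uses the inequality of \citet{gordon} in the manner of \citet{toh}, applied to many independent blocks as in \citet{akhtiamov}, together with leave-one-out resolvent arguments \citep{silverstein}. The additional work lies in separating the randomness that targets share with later contexts, and in solving the matrix problem that this shared part produces.

\section{Data and model setup}

\paragraph{Data generation.} There are $n$ independent prompts, indexed by $\mu$; we often omit this index. Each has a task $w$ uniform on the unit sphere of $\R^d$ and, given $w$, independent examples
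\[
x_t\sim\cN(0,I_d),\qquad y_t\mid x_t,w\sim\mathrm{Bernoulli}\big(\sigma(\beta w^\top x_t)\big),\qquad 1\le t\le\ell .
\]
Here $\sigma(r)=1/(1+e^{-r})$ and $\beta\ge0$. For $G\sim\cN(0,1)$, write $C=\E[G\sigma(\beta G)]=\beta\,\E\sigma'(\beta G)$.

\paragraph{Model and estimator.} Fix $u_0\in[0,1)$ and a continuous function $\psi>0$ on $\cI=[u_0,1]$ with $\psi(1)=1$. At each position $t>u_0\ell$, the model predicts $y_t=1$ with probability $\sigma(r_t)$, where
\begin{equation}\label{eq:logit}
r_t(A)=\psi(t/\ell)\;x_t^\top A\,\frac1\ell\sum_{i<t}y_ix_i,\qquad A\in\R^{d\times d}.
\end{equation}
Two choices are of particular interest. \emph{Causally masked attention} has $\psi\equiv1$ and $u_0=0$. \emph{Prefix-averaged attention} has $\psi(u)=1/u$ and $u_0>0$, so that the sum is divided by the current position. At $t=\ell$ both reduce to the model of \citet{source}. Our $A$ is $d$ times theirs, and we omit their vector parameter, which their penalty forces to have norm $O(d^{-1/2})$.

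\paragraph{Optimal parameters.} With $f_y(r)=\log(1+e^r)-yr$ and $\lambda>0$, let $\widehat A$ be the unique minimiser of
\begin{equation}\label{eq:loss}
\cL(A)=\frac1{n\ell}\sum_{\mu=1}^n\ \sum_{u_0\ell<t\le\ell}f_{y_{\mu t}}\big(r_{\mu t}(A)\big)+\frac{\lambda}{2d}\|A\|_F^2 .
\end{equation}

\paragraph{Asymptotic assumptions.} We let $d\to\infty$ with $\beta,\lambda,u_0,\psi$ fixed and
\[
n/d\to\kappa\in(0,\infty),\qquad \ell/d\to\alpha\in(0,\infty).
\]
The number of scored labels per parameter tends to $(1-u_0)\kappa\alpha$. These assumptions hold throughout, and any further limit is taken after $d\to\infty$.

\section{High-dimensional characterisation}

We track the order parameters of \citet{source}, which in our scaling are
\[
\widehat a_1=\tfrac1d\tr\widehat A,\qquad \widehat a_2=\tfrac1d\|\widehat A\|_F^2 .
\]

\subsection{Population limit}

The expectation of \eqref{eq:loss} is strictly convex and invariant under $A\mapsto OAO^\top$ for orthogonal $O$. Its minimiser is therefore $aI_d$ for some scalar $a$. Since
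\[
\E\big[(y_t-\tfrac12)\,r_t(I_d)\big]=\psi(t/\ell)\,C^2\,(t-1)/\ell ,
\]
we have $a>0$ whenever $\beta>0$ and $\ell\ge2$. Any reversal of sign must come from the finite training set.

Informally, it arises as follows. Fitting a positive example $x_t$ pushes the classifier used throughout that prompt towards $x_t$. At later positions this push is only noise. But later contexts contain $x_t$ itself, so the model can cancel the noise by subtracting its context. This favours a negative multiple of the identity in $A$.

\subsection{Finite-sample results: order parameters}

Let $\cH=\R\oplus L^2[0,1]\oplus L^2[0,1]$ and $e=(1,0,0)$. The three components represent the task, the token noise that enters later contexts, and the remaining token noise. The context at relative position $u\in\cI$ is represented by
\[
\phi_u=\psi(u)\big(Cu,\ (2\alpha)^{-1/2}\mathbf 1_{[0,u]},\ 0\big).
\]
Define $\Phi:\cH\to L^2(\cI)$ by $(\Phi x)(u)=\ip{\phi_u}{x}$. Unmarked integrals are over $\cI$, and functions on $\cI$ are extended by zero.

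The unknowns are four continuous functions $\omega,b,\gamma,\nu\ge0$ on $\cI$. From them form the operators
\[
Df=\Big(\int bf,\ \sqrt{2/\alpha}\,\gamma f,\ \nu f/\sqrt\alpha\Big),\qquad P=\Phi^*\omega\Phi,\qquad T=D\Phi .
\]
Let $s>0$ be the unique solution of
\begin{equation}\label{eq:s}
\lambda s+\tr\Pi=1/\kappa,\qquad\text{where}\quad Q=(1+sP)^{-1},\quad \Pi=1-Q .
\end{equation}
Set $K(u,v)=s\ip{\phi_u}{Q\phi_v}$ and
\[
\zeta(u)=\ip{e}{Q\phi_u},\qquad g(u)=\frac{K(u,u)}\alpha,\qquad
\eta(u)=\frac1\alpha\int_u^1K(u,v)\,\omega(v)\psi(v)\,dv .
\]
The candidate order parameters are
\begin{equation}\label{eq:a}
a_1=\kappa s\int b\zeta-\kappa s\int\gamma\eta,\qquad
a_2=a_1^2+\frac{\|sTQ-a_1\Pi\|_\HS^2}{1/\kappa-\tr\Pi^2},
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. Finally, with $\vartheta_u=(a_1+sT)Q\phi_u$, put
\[
p(u)=\ip e{\vartheta_u},\qquad q(u)=\big(\|\vartheta_u-p(u)e\|^2+(a_2-a_1^2)\|Q\phi_u\|^2\big)^{1/2}.
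\]

\begin{result}[Self-consistency equations and convergence]\label{res:order}
Let $G,G'$ be independent standard Gaussians and $Y\mid G,G'\sim\mathrm{Bernoulli}(\sigma(\beta G))$. For $u\in\cI$, let $R_u$ solve
\begin{equation}\label{eq:prox}
R_u+g(u)\big(\sigma(R_u)-Y\big)=p(u)G+q(u)G'-a_1\eta(u)Y,
\end{equation}
and put $\xi_u=Y-\sigma(R_u)$. Then the equations
\begin{equation}\label{eq:close}
\begin{aligned}
\omega(u)&=\E\frac{\sigma'(R_u)}{1+g(u)\sigma'(R_u)},\qquad & b(u)&=\beta\,\E\big[\xi_u(Y-\sigma(\beta G))\big],\\
\gamma(u)&=\E[\xi_uY], & \nu(u)^2&=\E[\xi_u^2]-2\gamma(u)^2
\end{aligned}
\end{equation}
have a solution. All solutions give the same pair $(a_1,a_2)$, which satisfies $a_2>a_1^2$. In probability,
\[
(\widehat a_1,\widehat a_2)\to(a_1,a_2),\qquad \|\widehat A\|_\op/\sqrt d\to0 .
\]
\end{result}

The left side of \eqref{eq:prox} is the usual proximal equation of logistic regression. The last term on the right is new. It is the effect of a label on its own fitted logit, transmitted through the later contexts that contain it.

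\subsection{Finite-sample results: test logit and test error}

Draw a new task $w$, a context of length $\ell_\test$ with $\ell_\test/d\to\alpha_\test\in(0,\infty)$, and a query $(x_{\rm q},y_{\rm q})$. The test logit is $r_\test=\ell_\test^{-1}\,x_{\rm q}^\top\widehat A\sum_iy_ix_i$.

\begin{result}[Test logit and classification error]\label{res:test}
Conditionally on the training set, the law of $(w^\top x_{\rm q},r_\test)$ converges weakly, in probability, to that of
\[
\big(G,\ a_1CG+\sqrt V\,G'\big),\qquad V=\frac{a_2}{2\alpha_\test}+(a_2-a_1^2)C^2 .
\]
The conditional probability that $\mathbf 1\{r_\test\ge0\}\ne y_{\rm q}$ converges in probability to
\begin{equation}\label{eq:err}
\mathcal E_{\rm class}=\frac12-\frac12\,\E\Big[\tanh\Big(\frac{\beta G}2\Big)\erf\Big(\frac{a_1CG}{\sqrt{2V}}\Big)\Big].
\end{equation}
\end{result}

The test logit thus has the form predicted by \citet{source}. The change of objective acts entirely through the values of $a_1$ and $a_2$.

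\section{Findings}

\paragraph{Signal and hindsight.} For $\beta>0$, formula \eqref{eq:err} shows that the model is worse than chance exactly when $a_1<0$. We call $\kappa s\int b\zeta$ the \emph{signal} and $\kappa s\int\gamma\eta$ the \emph{hindsight}. By \eqref{eq:a}, their difference is $a_1$.

\begin{result}[Hindsight opposes the signal]\label{res:sign}
At every solution of \eqref{eq:close}, the signal is nonnegative and the hindsight is strictly positive. For every $\kappa,\alpha,\lambda>0$ and every admissible $(u_0,\psi)$, there is $\beta_0>0$ such that $a_1<0$ for $0\le\beta<\beta_0$. For $0<\beta<\beta_0$, the error $\mathcal E_{\rm class}$ exceeds $1/2$ and is strictly increasing in $\alpha_\test$.
\end{result}

This covers causally masked attention scored at every position. In the one-target theory, longer test contexts lower the classification error. Here they still remove noise, but the prediction they sharpen has the wrong sign.

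\paragraph{Critical number of prompts.} One might expect strong teachers or abundant labels to remove the effect. Consider prefix-averaged attention with $\beta>0$, and put
\[
B=\frac\beta C,\qquad \Lambda=\log\frac1{u_0},\qquad
S_m(k)=\sum_{j\ge1}\Big(\frac{k}{k+\frac14+(j\pi/\Lambda)^2}\Big)^m\quad(m=1,2).
\]
The matrix $BI_d$ is the one that returns the Bayes logit on long contexts.

\begin{result}[Long prompts]\label{res:long}
Let $\psi(u)=1/u$, and fix $u_0\in(0,1)$, $\beta>0$ and $\kappa\ne1$. Let $\alpha\to\infty$, with $\lambda>0$ chosen so that $\alpha\lambda\to0$.
\begin{itemize}
\item[(i)] If $\kappa>1$, then $(a_1,a_2)\to(B,B^2)$. The test logit therefore tends to $\beta G$ if also $\alpha_\test\to\infty$.
\item[(ii)] If $\kappa<1$, let $k>0$ solve $S_1(k)=1/\kappa-1$. Then $(a_1,a_2)\to(\bar a_1,\bar a_2)$, where
\begin{equation}\label{eq:long}
\bar a_1=\kappa\,(B+S_1-k\Lambda),\qquad
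\bar a_2=\bar a_1^2+2kB+\frac{(B-\bar a_1)^2+\bar a_1(\bar a_1-2)S_2}{S_1-S_2}.
\end{equation}
\item[(iii)] The equation $k\Lambda-S_1(k)=B$ has a unique positive root $k_*$. Put
\[
\kappa_*=\frac1{1+S_1(k_*)}\in(0,1).
\]
For every $\alpha_\test$, the limit of $\mathcal E_{\rm class}$ is above $1/2$ if $\kappa<\kappa_*$ and below $1/2$ if $\kappa>\kappa_*$.
\item[(iv)] As $\kappa\to0$, $\ \bar a_1/\sqrt{\bar a_2}\to-\sqrt{2/(B+4)}$.
\end{itemize}
\end{result}

The signal $\kappa B$ in \eqref{eq:long} is the normalised trace of $B$ times the projection onto the pretraining tasks. Its saturation at $\kappa=1$ parallels the task-diversity transition of \citet{lu}. The threshold $\kappa_*$ is due to hindsight. It persists even though the number of labels per parameter tends to infinity.

\paragraph{Size of the effect.} Take $\beta=1$, so that $B\approx4.84$, and score the second half of each prompt. Then $k_*\approx7.7$ and $\kappa_*\approx0.67$. On long test contexts, $a_1/\sqrt{a_2}$ is the correlation between the predicted and true logits. By (iv), it approaches about $-0.48$ when prompts are few. Such a model extracts substantial information about a new task from its context, and uses it with the wrong sign.

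\section{Conclusion}

We have characterised reduced linear attention trained to predict successive labels of its prompts. With long prompts and prefix averaging, slightly more than $d$ prompts suffice to recover the Bayes logit. With fewer than $\kappa_*d$, the same procedure gives a classifier that is worse than guessing. The cause is a single additional term in the equation for the alignment.

Our results concern the exact minimiser of the reduced model, with the ridge held positive as $d\to\infty$. They do not cover prefix averaging with $u_0=0$. For causally masked attention the equations hold at every $\beta$, but we have proved the reversal only for weak teachers. Whether it occurs in softmax attention or deeper networks remains open.

\appendix

\section{Proof of Results \ref{res:order} and \ref{res:test}}\label{app:main}

We first show that \eqref{eq:close} has a solution. We then fix an arbitrary solution and prove that $(\widehat a_1,\widehat a_2)$ converges to its pair $(a_1,a_2)$. This also shows that the pair is unique.

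\paragraph{Step 1. Existence of a solution.}
Let $\cK$ be the closed convex set of continuous functions $(\omega,b,\gamma,\nu)$ on $\cI$ with values in $[0,\frac14]\times[0,\beta]\times[0,1]^2$, under the uniform norm. Since $\Phi$ is Hilbert--Schmidt, $P$ is trace class and $T$ is Hilbert--Schmidt. The left side of \eqref{eq:s} increases from zero with slope between $\lambda$ and $\lambda+\tr P$. Thus $s$ is continuous on $\cK$ and bounded away from $0$ and $\infty$. The denominator in \eqref{eq:a} is at least $\lambda s$.

It follows that $a_1,a_2,p,q,g,\eta$ are bounded and depend continuously on the point of $\cK$. The last four are equicontinuous in $u$, because $u\mapsto\phi_u$ is uniformly continuous. The right sides of \eqref{eq:close} are continuous functions of $(p,q,g,a_1\eta)$. They define a point of $\cK$, since $|\xi_u|<1$, $\xi_u$ has the sign of $2Y-1$, and $\nu^2=\E(\xi_u-2\gamma Y)^2$. We therefore have a continuous map $\mathcal F:\cK\to\cK$ with precompact image. Schauder's theorem gives a fixed point.

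At any solution, $\omega,\gamma,\nu$ are strictly positive. The third component of $sTQ-a_1\Pi$ is $s\nu\Phi Q/\sqrt\alpha\ne0$, so $a_2>a_1^2$. Gaussian integration by parts, which in $G$ also acts on the law of $Y$, gives
\begin{equation}\label{eq:stein}
\E[\xi_uG]=b(u)-\omega(u)p(u),\qquad \E[\xi_uG']=-\omega(u)q(u).
\end{equation}

\paragraph{Step 2. Freezing the context within blocks.}
Fix $\varrho$ with $\varrho^2>\max(a_2,2\log2/\lambda)$, and let $\cB=\{\|A\|_F\le\varrho\sqrt d\}$. Since $\cL(0)\le\log2$, we have $\widehat A\in\cB$.

Take any disjoint blocks of consecutive positions, each of length at most $N\le\ell$. For $t$ in a block, let $v_t=\ell^{-1}\sum_iy_ix_i$, summed over the earlier positions of that block. We claim that
\begin{equation}\label{eq:freeze}
\E\sup_{A\in\cB}\frac1{n\ell}\sum_{\mu,t}|x_t^\top Av_t|=O\big(\sqrt{N/\ell}\big).
\end{equation}

For each power of two $m\le N$, cut every block into consecutive intervals of length $m$, numbered from zero; the last may be shorter. If $t$ lies in an odd interval, let $v_{t,m}$ be $\ell^{-1}\sum_i y_ix_i$ over the preceding even interval. Otherwise let $v_{t,m}=0$. Binary expansion gives $v_t=\sum_mv_{t,m}$.

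Fix $m$, and condition on the tasks and the even intervals. The covariates in odd intervals remain independent standard Gaussians. With $F=\sum_{\mu,t}v_{t,m}v_{t,m}^\top$, symmetrisation and contraction give
\begin{align*}
\E\sup_{\cB}\sum_{\mu,t}|x_t^\top Av_{t,m}|
&\le\sup_\cB\sum_{\mu,t}\|Av_{t,m}\|+2\varrho\sqrt d\;\E\Big\|\sum_{\mu,t}x_tv_{t,m}^\top\Big\|_F\\
&\le\varrho\sqrt d\,\big(\sqrt{n\ell}+2d\big)\|F\|_\op^{1/2}.
\end{align*}
Moreover $F\preceq mWW^\top$, where the columns of $W$ are the at most $n\ell/m$ normalised sums over complete even intervals.

To bound $W$, put $G_i=w^\top x_i$ and write $x_i=\tilde x_i+(G_i-w^\top\tilde x_i)w$. Here the $\tilde x_i$ are standard Gaussians independent of the tasks, the $G_i$ and the labels. Given the labels, the first summand contributes a matrix of independent centred Gaussian entries with variances at most $m/\ell^2$. Its expected norm is at most $\sqrt m(\sqrt d+\sqrt{n\ell/m})/\ell=O(1)$. By Cauchy--Schwarz, the second contributes norm at most
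\[
\big\|[w_1\cdots w_n]\big\|_\op\,\max_\mu\Big(\frac m{\ell^2}\sum_{i\le\ell}(G_i-w^\top\tilde x_i)^2\Big)^{1/2},
\]
which also has bounded expectation. So $\E\|W\|_\op=O(1)$, and scale $m$ contributes $O(\sqrt{m/\ell})$ to \eqref{eq:freeze}. Summing over $m$ proves the claim.

Now divide $(u_0,1]$ into $J$ intervals $\cI_1,\dots,\cI_J$ of length $\delta$. Put $\cI_0=(0,u_0]$, omitted if $u_0=0$. Block $j$ consists of the positions with $t/\ell\in\cI_j$. On a function of $u$, the subscript $j\ge1$ denotes its value at the left endpoint of $\cI_j$. Let
\[
z_{\mu j}=\frac{\psi_j}{\ell}\sum_{i\text{ before block }j}y_{\mu i}x_{\mu i},
\]
and let $\cL_J$ be \eqref{eq:loss} with the logits in block $j$ replaced by $x_t^\top Az_{\mu j}$.

Until the end of Step 5, $o(1)$ denotes a quantity that vanishes in probability as $d\to\infty$ and then $J\to\infty$. We write $o_d(1)$ if it already vanishes at fixed $J$. Both are uniform over prompts and blocks. The loss $f_y$ is 1-Lipschitz. Apply \eqref{eq:freeze} to blocks $1,\dots,J$ to remove the within-block sums, and to the whole prompt to replace $\psi(t/\ell)$ by $\psi_j$. This gives
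\begin{equation}\label{eq:LJ}
\sup_\cB|\cL-\cL_J|=o(1).
\end{equation}

\paragraph{Step 3. Gaussian comparison.}
Consider one block, of length $N$. Let $X\in\R^{N\times d}$ hold its covariates and $y$ its labels, and let $\mathbf G=Xw$. Put $\hat y=y/\|y\|$, or any unit vector if $y=0$. We may write
\[
X=\mathbf Gw^\top+\big(\hat yh^\top+(I-\hat y\hat y^\top)X'\big)(I-ww^\top),
\]
where $h\in\R^d$ and $X'$ are standard Gaussian, independent of each other and of $(w,\mathbf G,y)$. The block enters later contexts only through
\begin{equation}\label{eq:sum}
X^\top y=(y^\top\mathbf G)\,w+\|y\|\,(I-ww^\top)h .
\end{equation}
Hence the matrices $X'$ are independent of all the $z_{\mu j}$.

Let $\Ent$ be the binary entropy in nats. Then $f_y(r)=\max_{\xi\in[y-1,y]}\{\Ent(y-\xi)-\xi r\}$, with maximiser $y-\sigma(r)$. So $\cL_J(A)=\max_\xi\mathcal P(A,\xi)$, where
\[
\mathcal P(A,\xi)=\frac1{n\ell}\sum_{\mu}\sum_{j\ge1}\Big[\sum_t\Ent(y_t-\xi_t)-\xi_{\mu j}^\top X_{\mu j}Az_{\mu j}\Big]+\frac\lambda{2d}\|A\|_F^2 .
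\]
In a block, write $\theta=Az_{\mu j}$, $\theta^\perp=(I-ww^\top)\theta$ and $\xi^\perp=(I-\hat y\hat y^\top)\xi$. Draw new standard Gaussian vectors $h'\in\R^d$ and $\mathbf G'\in\R^N$ for each block. Define $\cA(A,\xi)$ by replacing each term $\xi^\top X\theta$ in $\mathcal P$ with
\[
U(\theta,\xi)=(\xi^\top\mathbf G)(w^\top\theta)+(\xi^\top\hat y)(h^\top\theta^\perp)+\|\xi^\perp\|\,h'^\top\theta^\perp+\|\theta^\perp\|\,\mathbf G'^\top\xi^\perp .
\]

We use the following theorem of \citet{gordon}. Let $\mathsf X_{ab},\mathsf Y_{ab}$ be continuous centred Gaussian processes on a product of compact sets. Suppose $\E\mathsf X_{ab}\mathsf X_{a'b'}\ge\E\mathsf Y_{ab}\mathsf Y_{a'b'}$, with equality when $a=a'$. Then, for any deterministic continuous $c_{ab}$, the variable $\min_a\max_b(\mathsf X+c)$ stochastically dominates $\min_a\max_b(\mathsf Y+c)$.

Condition on all $(w,\mathbf G,y,h)$. To each term $\xi^{\perp\top}X'\theta^\perp$ add $\|\xi^\perp\|\|\theta^\perp\|$ times an independent standard Gaussian. The covariance of the result exceeds that of the last two terms of $U$ by
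\[
\big(\|\xi^\perp\|\|\tilde\xi^\perp\|-\xi^{\perp\top}\tilde\xi^\perp\big)\big(\|\theta^\perp\|\|\tilde\theta^\perp\|-\theta^{\perp\top}\tilde\theta^\perp\big)\ge0 .
\]
This vanishes if $\theta=\tilde\theta$ or $\xi=\tilde\xi$. Covariances add over blocks, so the theorem applies with either $A$ or $\xi$ as the outer index. The added terms change $\mathcal P$ by $o_d(1)$ uniformly on $\cB$, by $\|\xi\|\le\sqrt N$ and \eqref{eq:energy} below.

For the second choice of outer index, apply the theorem to $-\mathcal P$. The minimax theorem gives $\min_\cB\cL_J=\max_\xi\min_\cB\mathcal P$. We conclude that, for a constant $L_*$ and a deterministic compact set $\mathcal S\subset\cB$,
\begin{equation}\label{eq:gordon}
\begin{aligned}
\min_{\mathcal S}\max_\xi\cA\ge L_*-o(1)\quad&\Longrightarrow\quad\min_{\mathcal S}\cL_J\ge L_*-o(1),\\
\max_\xi\min_\cB\cA\le L_*+o(1)\quad&\Longrightarrow\quad\min_\cB\cL_J\le L_*+o(1).
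\end{aligned}
\end{equation}

\paragraph{Step 4. A candidate attention matrix.}
Let $\cH_J\subset\cH$ have the orthonormal basis
\[
e,\qquad e_j=(0,|\cI_j|^{-1/2}\mathbf 1_{\cI_j},0)\quad(j\ge0),\qquad e_j'=(0,0,\delta^{-1/2}\mathbf 1_{\cI_j})\quad(j\ge1).
\]
Write $w_\mu=\bar w_\mu/\|\bar w_\mu\|$ with $\bar w_\mu$ standard Gaussian. Let $Z_\mu:\cH_J\to\R^d$ send these basis vectors to $\bar w_\mu/\sqrt d$, $h_{\mu j}/\sqrt d$ and $h'_{\mu j}/\sqrt d$. The $Z_\mu$ are independent matrices with $\cN(0,1/d)$ entries. At fixed $J$, the norm of $[Z_1\cdots Z_n]$ is bounded with probability tending to one.

By \eqref{eq:sum} and Bernstein's inequality, $z_{\mu j}=Z_\mu(\phi_j+o_d(1))$. The vectors $Z_\mu\phi_j$ are independent $\cN(0,\|\phi_j\|^2I_d/d)$ as $\mu$ varies. Hence, with probability tending to one and a constant independent of $J$,
\begin{equation}\label{eq:energy}
\max_j\sup_{A\in\cB}\frac1n\sum_\mu\|Az_{\mu j}\|^2=O(1).
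\end{equation}

Put $D_j=b_je+(\alpha\delta)^{-1/2}(\sqrt2\,\gamma_je_j+\nu_je'_j)$, and define
\begin{gather*}
P_J=\delta\sum_{j\ge1}\omega_j\phi_j\phi_j^\top,\qquad T_J=\delta\sum_{j\ge1}D_j\phi_j^\top,\\
\Sigma=\frac dn\sum_\mu Z_\mu P_JZ_\mu^\top,\qquad
A^*=\Big(\frac dn\sum_\mu Z_\mu T_JZ_\mu^\top\Big)(\Sigma+\lambda)^{-1}.
\end{gather*}
With $\Theta_\mu=A^*Z_\mu$, the definition of $A^*$ is equivalent to
\begin{equation}\label{eq:normal}
\lambda A^*=\frac dn\sum_\mu(Z_\mu T_J-\Theta_\mu P_J)Z_\mu^\top .
\end{equation}
Let $s_J,Q_J,\Pi_J$ solve \eqref{eq:s} for $P_J$, and set
\[
a_J=\kappa s_J\tr(T_JQ_J),\qquad E_J=s_JT_JQ_J-a_J\Pi_J,\qquad \rho_J^2=\frac{\|E_J\|_F^2}{1/\kappa-\tr\Pi_J^2}.
\]
We claim that $\|A^*\|_\op$ is bounded with probability tending to one and that, up to $o_d(1)$,
\begin{equation}\label{eq:rmt}
\begin{gathered}
\tfrac1d\tr A^*=a_J,\qquad \tfrac1d\|A^*\|_F^2=a_J^2+\rho_J^2,\\
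Z_\mu^\top\Theta_\mu=a_J+E_J=(a_J+s_JT_J)Q_J,\qquad
\Theta_\mu^\top\Theta_\mu=(a_J+E_J)^\top(a_J+E_J)+\rho_J^2Q_J^2 .
\end{gathered}
\end{equation}

Let $\Sigma_{[\mu]}$ and $A_{[\mu]}$ omit prompt $\mu$ from the sums. The bound on $[Z_1\cdots Z_n]$ bounds the norms of $A^*$ and all $A_{[\mu]}$. Each omission changes $A^*$ and $(\Sigma+\lambda)^{-1}$ by a matrix of bounded rank and norm. Define
\[
\hat s=\tfrac1n\tr(\Sigma+\lambda)^{-1},\qquad \hat a=\tfrac1d\tr A^*,\qquad
\hat\rho^2=\tfrac1d\|A^*\|_F^2-\hat a^2,\qquad V_\mu=(A_{[\mu]}-\hat a)Z_\mu .
\]
The Hanson--Wright inequality, applied conditionally on the other prompts, and a union bound give, up to $o_d(1)$,
\[
Z_\mu^\top Z_\mu=I,\qquad \tfrac dnZ_\mu^\top(\Sigma_{[\mu]}+\lambda)^{-1}Z_\mu=\hat sI,\qquad Z_\mu^\top V_\mu=0,\qquad V_\mu^\top V_\mu=\hat\rho^2I .
\]
By the Woodbury identity, $\frac dnZ_\mu^\top(\Sigma+\lambda)^{-1}Z_\mu=\hat s(1+\hat sP_J)^{-1}+o_d(1)$. Insert this in $\tr[(\Sigma+\lambda)(\Sigma+\lambda)^{-1}]=d$. Then $\hat s$ satisfies \eqref{eq:s} for $P_J$ up to $o_d(1)$, so $\hat s\to s_J$. Inserting it in $\tr A^*$ gives $\hat a\to a_J$.

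Next, \eqref{eq:normal} gives
\[
A^*=A_{[\mu]}+\tfrac dn(Z_\mu T_J-\Theta_\mu P_J)Z_\mu^\top(\Sigma_{[\mu]}+\lambda)^{-1}.
\]
Multiply by $Z_\mu$ and solve for $\Theta_\mu$. Up to $o_d(1)$,
\[
\Theta_\mu=Z_\mu(a_J+E_J)+V_\mu Q_J,\qquad s_J(Z_\mu T_J-\Theta_\mu P_J)=Z_\mu E_J-V_\mu\Pi_J .
\]
The inner product of \eqref{eq:normal} with $s_JA^*/d$ is therefore
\[
\lambda s_J(a_J^2+\hat\rho^2)=a_J\tr E_J+\|E_J\|_F^2-\hat\rho^2\tr(\Pi_J-\Pi_J^2)+o_d(1).
\]
By \eqref{eq:s}, $\tr E_J=\lambda s_Ja_J$, and hence $\hat\rho^2\to\rho_J^2$. This proves \eqref{eq:rmt}.

It remains to let $J\to\infty$. Then $P_J\to P$ in trace norm and $T_J\to T$ in Hilbert--Schmidt norm. So $s_J\to s$, $\Pi_J\to\Pi$ in trace norm, and $K^J_{ji}=s_J\ip{\phi_j}{Q_J\phi_i}$ approximates $K$ uniformly. We have $Q_J\phi_j=\phi_j-\delta\sum_iK^J_{ji}\omega_i\phi_i$. Causality enters here: $\ip{e_j}{\phi_i}$ equals $\psi_i\sqrt{\delta/(2\alpha)}$ for $i>j$ and is zero otherwise. Thus
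\[
(\alpha\delta)^{-1/2}\ip{e_j}{Q_J\phi_j}=-\eta_j/\sqrt2+o(1),\qquad \ip{e'_j}{Q_J\phi_j}=0 .
\]
It follows that $\tr(T_JQ_J)=\delta\sum_j\ip{D_j}{Q_J\phi_j}\to\int(b\zeta-\gamma\eta)$. So $a_J\to a_1$ and $a_J^2+\rho_J^2\to a_2$. For $\theta^*=A^*z_{\mu j}$ and $N\sim\alpha\delta d$, \eqref{eq:rmt} now gives, up to $o(1)$,
\begin{equation}\label{eq:overlaps}
w^\top\theta^*=p_j,\qquad\|\theta^{*\perp}\|=q_j,\qquad
\frac{h^\top\theta^*}{\sqrt N}=\frac{2\gamma_jg_j-a_1\eta_j}{\sqrt2},\qquad
\frac{h'^\top\theta^*}{\sqrt N}=\nu_jg_j .
\end{equation}

\paragraph{Step 5. An approximate saddle point.}
For $t$ in block $j$, let $\mathbf R_t$ solve \eqref{eq:prox} at the left endpoint of $\cI_j$, with $(G,G',Y)=(\mathbf G_t,\mathbf G'_t,y_t)$. Put $\xi_t^*=y_t-\sigma(\mathbf R_t)$. By Bernstein's inequality, the block averages of pairwise products of $y_t,\mathbf G_t,\mathbf G'_t,\xi^*_t$ converge uniformly to their expectations. The scalars $h^\top w$, $h'^\top w$ and $\mathbf G'^\top\hat y$ are all $O(\sqrt{\log d})$ with probability tending to one.

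First fix $\xi=\xi^*$. By \eqref{eq:stein}, for every $\theta$,
\begin{align*}
\frac{U(\theta,\xi^*)}N
&=\Big((b_j-\omega_jp_j)w+\frac{\sqrt2\,\gamma_jh+\nu_jh'}{\sqrt N}\Big)^{\!\top}\theta-\omega_jq_j\|\theta^\perp\|+o(1)\|\theta\|\\
&\le(Z_\mu D_j-\omega_j\theta^*)^\top\theta+o(1)\|\theta\| .
\end{align*}
The inequality follows from Cauchy--Schwarz and \eqref{eq:overlaps}, and is tight at $\theta=\theta^*$. Sum over blocks and use \eqref{eq:energy} and \eqref{eq:normal}. Uniformly on $\cB$,
\begin{equation}\label{eq:lower}
\begin{aligned}
\cA(A,\xi^*)&\ge\int\E\Ent(\sigma(R_u))\,du-\frac\lambda d\ip{A^*}A+\frac\lambda{2d}\|A\|_F^2-o(1)\\
&=L_*+\frac\lambda{2d}\|A-A^*\|_F^2-o(1),
\end{aligned}
\end{equation}
where $L_*=\int\E\Ent(\sigma(R_u))\,du-\lambda a_2/2$. By tightness, $\cA(A^*,\xi^*)=L_*+o(1)$.

Next fix $A=A^*$. The vector $\xi^{*\perp}$ equals $\xi^*-2\gamma_jy$ up to an error of norm $o(1)\sqrt N$, and has norm $(\nu_j+o(1))\sqrt N$. By \eqref{eq:overlaps}, Cauchy--Schwarz and \eqref{eq:prox}, uniformly in $\xi$,
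\begin{align*}
U(\theta^*,\xi)&=\xi^\top\big(p_j\mathbf G+q_j\mathbf G'+(2\gamma_jg_j-a_1\eta_j)y\big)+g_j\nu_j\sqrt N\,\|\xi^\perp\|+o(1)N\\
&\ge\xi^\top\mathbf R-o(1)N .
\end{align*}
This is tight at $\xi^*$, which also maximises $\sum_t\Ent(y_t-\xi_t)-\xi^\top\mathbf R$. Hence $\max_\xi\cA(A^*,\xi)\le L_*+o(1)$. For large $J$, $A^*\in\cB$ with probability tending to one. So \eqref{eq:LJ} and \eqref{eq:gordon} give $\cL(\widehat A)\le L_*+o(1)$.

For $\epsilon>0$, let $\mathcal S$ be the set of $A\in\cB$ with
\[
\big|\tr A/d-a_1\big|+\big|\|A\|_F/\sqrt d-\sqrt{a_2}\big|+\|A\|_\op/\sqrt d\ge3\epsilon .
\]
By Step 4, $\|A-A^*\|_F/\sqrt d\ge\epsilon-o(1)$ on $\mathcal S$. Then \eqref{eq:lower}, \eqref{eq:gordon} and \eqref{eq:LJ} give $\min_{\mathcal S}\cL\ge L_*+\lambda\epsilon^2/2-o(1)$. Neither $\cL$ nor $\mathcal S$ depends on $J$, so $\mathbb P(\widehat A\in\mathcal S)\to0$. This proves Result~\ref{res:order}.

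\paragraph{Step 6. The test logit.}
Apply \eqref{eq:sum} to the test context. Its average $z=\ell_\test^{-1}\sum_iy_ix_i$ satisfies
\[
z=(C+o_d(1))\frac{\bar w}{\sqrt d}+\big((2\alpha_\test)^{-1/2}+o_d(1)\big)\frac h{\sqrt d},
\]
with $\bar w,h$ independent standard Gaussians, independent of $\widehat A$. For $M=\widehat A$ or $M=\widehat A^\top\widehat A$, the quadratic and bilinear forms of $M/d$ in these vectors have conditional variance $O(\|M\|_F^2/d^2)$. This vanishes by Result~\ref{res:order}. Hence
\[
w^\top\widehat Az\to a_1C,\qquad \|\widehat Az\|^2\to a_2\Big(C^2+\frac1{2\alpha_\test}\Big)=a_1^2C^2+V .
\]
Given $(\widehat A,w,z)$, the pair $(w^\top x_{\rm q},r_\test)$ is centred Gaussian, with covariance $w^\top\widehat Az$ and variances $1$ and $\|\widehat Az\|^2$. This gives the limiting law. Since $V>0$ and $2\sigma(r)-1=\tanh(r/2)$, formula \eqref{eq:err} follows. \qed

\section{Proof of Result \ref{res:sign}}\label{app:sign}

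We first show that $K\ge0$ and $\zeta\ge0$ at every point of $\cK$. Put $c(u)=C^2u+1/(2\alpha)$. Then
\[
\ip{\phi_u}{\phi_v}=\psi(u)c(u)\,\psi(v)c(v)\,\min\Big(\frac u{c(u)},\frac v{c(v)}\Big),
\]
and $u/c(u)$ is strictly increasing. On a finite grid of positive points, the Gram matrix $\Gamma$ of the $\phi_j$ is thus a Brownian covariance matrix, rescaled by a positive diagonal matrix. Its inverse is tridiagonal with nonpositive off-diagonal entries. A grid point at $0$ has $\phi_j=0$ and can be dropped.

The matrix $K^J$ of Step 4 equals $((s_J\Gamma)^{-1}+\delta\operatorname{diag}(\omega_j))^{-1}$. It is the inverse of a positive definite matrix with nonpositive off-diagonal entries, so all its entries are nonnegative. Letting $J\to\infty$ gives $K\ge0$.

The vector $e-C\phi_1/c(1)$, with $\phi_1$ taken at $u=1$, is orthogonal to every $\phi_v$. Since $Q\phi_u$ lies in their closed span,
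\begin{equation}\label{eq:zeta}
s\,\zeta(u)=\frac{C}{c(1)}\,K(u,1)\ge0 .
\end{equation}
So the signal is nonnegative. At a solution $\omega,\gamma>0$, and $K$ is continuous with $K(u,u)>0$ for $u>0$. So the hindsight is strictly positive.

At $\beta=0$ we have $b=0$, and hence $a_1<0$. The bounds and equicontinuity in Step 1 are uniform over $\beta\in[0,1]$, and $\mathcal F$ and $a_1$ are jointly continuous in $\beta$ and $(\omega,b,\gamma,\nu)$. Any sequence of solutions with $\beta\to0$ therefore has a subsequence converging to a solution at $\beta=0$. It follows that $a_1<0$ for all small $\beta$. The remaining claims follow from \eqref{eq:err}, since $V$ is strictly decreasing in $\alpha_\test$. \qed

\section{Proof of Result \ref{res:long}}

Put $\eps=(2\alpha)^{-1/2}$ and $\omega_*=\E\sigma'(\beta G)=1/B$. Now
\[
\phi_u=Ce+\eps\chi_u,\qquad \chi_u\perp e,\qquad \ip{\chi_u}{\chi_v}=1/\max(u,v).
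\]
Let $\cK'\subset\cK$ be defined by $|\omega-\omega_*|\le\eps^{3/2}$ and $|b-C|\le\eps^{7/4}$. We show that $\mathcal F$ preserves $\cK'$ for small $\eps$, and evaluate \eqref{eq:a} at the resulting fixed point. This suffices by the uniqueness in Result~\ref{res:order}. Here all estimates are uniform on $\cK'$ as $\eps\to0$, and $\tr_\perp$ is the trace over $e^\perp$.

\paragraph{Step 1. The spectrum of $P$.}
Let $K_0$ be the operator on $L^2(\cI)$ with kernel $1/\max(u,v)$, so that $\tr K_0=\Lambda$. Let $f$ be an eigenfunction, with eigenvalue $\tau$, of its compression to functions of mean zero. Put $F(u)=\int_{u_0}^uf$. Differentiating $K_0f=\tau f+\text{const}$ gives
\[
\tau u^2F''+F=0,\qquad F(u_0)=F(1)=0 .
\]
The solutions are $F=\sqrt u\sin(j\pi\log u/\Lambda)$, so the eigenvalues are $\tau_j=(\frac14+(j\pi/\Lambda)^2)^{-1}$ for $j\ge1$. Since $\ip{\mathbf 1}{K_0\mathbf 1}>0$, we have $\sum_j\tau_j<\Lambda$.

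The nonzero eigenvalues of $P$ are $(1+o(1))\omega_*$ times those of $C^2\mathbf 1\mathbf 1^\top+\eps^2K_0$. The largest eigenvalue of the latter tends to $C^2(1-u_0)$. By the min--max principle, its $(j+1)$th eigenvalue divided by $\eps^2$ increases to $\tau_j$. Recall that $\lambda=o(\eps^2)$. Dominated convergence and the monotonicity of \eqref{eq:s} give two cases:
\begin{itemize}
\item if $\kappa>1$, then $s$ has a finite positive limit and $\tr\Pi^2\to\kappa^{-2}$;
\item if $\kappa<1$, then $s\eps^2\omega_*\to k$ and $\tr\Pi^m\to1+S_m(k)$ for $m=1,2$.
\end{itemize}
In both cases $1/s$ and $s\eps^2$ are bounded, and $1/\kappa-\tr\Pi^2$ is bounded away from zero.

\paragraph{Step 2. Size of the local parameters.}
Let $\bar\phi=\int\omega\phi_u/\int\omega$. Then $P\succeq(\int\omega)\bar\phi\bar\phi^\top$, so $s\ip{\bar\phi}{Q\bar\phi}\le1/\int\omega$. Both $\phi_u$ and $Ce$ lie within $O(\eps)$ of $\bar\phi$. Using also $Q^2\preceq Q$ and \eqref{eq:zeta},
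\begin{equation}\label{eq:bounds}
K,\quad s\ip e{Qe},\quad s\|Q\phi_u\|^2,\quad s\zeta\quad\text{are }O(1),\qquad g,\eta=O(\eps^2).
\end{equation}
From $\Phi e=C$, equation \eqref{eq:s} and $\Pi\preceq sP$,
\begin{equation}\label{eq:ids}
\begin{gathered}
\int K(u,v)\omega(v)\,dv=1-\frac{\zeta(u)}C,\qquad sC\int\omega\zeta=\ip e{\Pi e},\\
1-\kappa\ip e{\Pi e}=\kappa(\lambda s+\tr_\perp\Pi)=O(s\eps^2).
\end{gathered}
\end{equation}
On $\cK'$ we have $b=\beta\omega+O(\eps^{3/2})$. Therefore
\begin{equation}\label{eq:a1long}
a_1=\kappa B\ip e{\Pi e}-\kappa s\int\gamma\eta+O(\eps^{3/2})=B+O(\eps\sqrt s).
\end{equation}
Also $T=BP+D'\Phi$, where $D'=D-B\Phi^*\omega$ has norm $O(\eps)$. Thus $sTQ-a_1\Pi=sD'\Phi Q+(B-a_1)\Pi$, and \eqref{eq:bounds} gives
\begin{equation}\label{eq:rho}
a_2-a_1^2=O(s\eps^2).
\end{equation}
Similarly,
\[
\vartheta_u=B\phi_u+(a_1-B)Q\phi_u+D'K(\cdot,u)=\beta e+O(\eps).
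\]
Together with \eqref{eq:rho} and \eqref{eq:bounds}, this gives $q=O(\eps)$.

\paragraph{Step 3. Invariance of $\cK'$.}
By \eqref{eq:a} and \eqref{eq:bounds},
\[
p(u)=a_1\zeta(u)+\int K(u,v)b(v)\,dv=\int\big[K(u,v)+\kappa s\zeta(u)\zeta(v)\big]b(v)\,dv+O(\eps^2).
\]
The bracket is nonnegative by Appendix~\ref{app:sign}. By \eqref{eq:ids}, its integral against $\omega(v)$ is
\[
1-\frac{\zeta(u)}C\big(1-\kappa\ip e{\Pi e}\big)=1+O(\eps^2).
\]
Hence $|p-\beta|\le\max|b/\omega-\beta|+O(\eps^2)\le(1+o(1))(\beta/\omega_*)\,\eps^{3/2}$.

Equation \eqref{eq:prox} gives $R_u=pG+qG'+O(\eps^2)$. Since $q^2=O(\eps^2)$, the map $\mathcal F$ returns
\[
b=C+O(\eps^2),\qquad \omega=\E\sigma'(pG)+O(\eps^2).
\]
The derivative of $p\mapsto\E\sigma'(pG)=\E[G\sigma(pG)]/p$ at $\beta$ is $(\E[G^2\sigma'(\beta G)]-\omega_*)/\beta$. As $\sigma'(\beta G)$ decreases in $G^2$, we have $0<\E[G^2\sigma'(\beta G)]\le\omega_*$. So the derivative has modulus strictly less than $\omega_*/\beta$, and $\mathcal F(\cK')\subset\cK'$ for small $\eps$.

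Schauder's theorem gives a solution in $\cK'$. At this solution, $\gamma$ and $2\gamma^2+\nu^2$ both tend uniformly to $\omega_*$. If $\kappa>1$, then $s$ is bounded, and \eqref{eq:a1long} and \eqref{eq:rho} prove (i).

\paragraph{Step 4. The limits for $\kappa<1$.}
Now $s\to\infty$, so $\Pi e\to e$ by \eqref{eq:bounds}. For $m=1,2$, the kernel $s^2\eps^2\ip{\phi_u}{Q^m\phi_v}$ is symmetric and uniformly bounded. Replacing $\gamma$ by $\omega$, symmetrising, and using $\ip{\chi_u}{\chi_v}=1/\max(u,v)$, we obtain
\begin{equation}\label{eq:sym}
2s^2\eps^2\iint_{u<v}\ip{\phi_u}{Q^m\phi_v}\frac{\gamma(u)\omega(v)}v\,du\,dv=\tr_\perp(s^2PQ^mP)+o(1).
\end{equation}
For $m=1$, the left side is $s\int\gamma\eta$. Since $s^2PQP=sP-\Pi$, the right side tends to $k\Lambda-S_1$. With \eqref{eq:a1long}, this gives $\bar a_1$.

For $a_2$, note that $sQ\Phi^*b=B\Pi e+O(\sqrt s\,\eps^{3/2})\to Be$. Therefore
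\[
\|sTQ\|_\HS^2=\|sQ\Phi^*b\|^2+2s^2\eps^2\int(2\gamma^2+\nu^2)\|Q\phi_u\|^2\,du\ \to\ B^2+2kB(S_1-S_2),
\]
where we used $s\int\omega\|Q\phi_u\|^2\,du=\tr(\Pi-\Pi^2)$. Next,
\[
\ip{sTQ}{\Pi}_\HS=s^2\tr\big(\Phi Q^2\Phi^*\,\omega\,\Phi D\big),
\]
and $\Phi D$ has kernel $(v,u)\mapsto Cb(u)+2\eps^2\gamma(u)\mathbf 1\{u<v\}/v$. The first summand contributes $\ip{sQ\Phi^*b}{\Pi e}\to B$. The second contributes the left side of \eqref{eq:sym} with $m=2$, which tends to $\lim\tr_\perp\Pi^2=S_2$. Substituting in \eqref{eq:a},
\[
a_2-a_1^2\to\frac{B^2+2kB(S_1-S_2)-2\bar a_1(B+S_2)+\bar a_1^2(1+S_2)}{S_1-S_2}.
\]
This is \eqref{eq:long}, and proves (ii).

\paragraph{Step 5. The threshold.}
The function $S_1$ increases strictly from $0$ to $\infty$, so $k$ is a decreasing function of $\kappa\in(0,1)$. Because $\sum_j\tau_j<\Lambda$, the function
\[
k\Lambda-S_1(k)=k\Big(\Lambda-\sum_j\frac{\tau_j}{1+k\tau_j}\Big)
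\]
also increases strictly from $0$ to $\infty$. So $\bar a_1$ has the sign of $\kappa-\kappa_*$. With (i) and \eqref{eq:err}, this proves (iii).

As $k\to\infty$, comparison with integrals gives $S_1\sim\Lambda\sqrt k/2$ and $S_2\sim\Lambda\sqrt k/4$. Then $\bar a_1\sim-2\sqrt k$ and $\bar a_2\sim(2B+8)k$, which proves (iv). \qed

\end{document}
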